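# Decentralized SGD and Average-direction SAM are Pathwise Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) showed that one expected step of decentralized SGD (D-SGD) agrees, up to a cubic residual, with one step of average-direction sharpness-aware minimization (SAM). The perturbation covariance in their theorem must be read off from the D-SGD run. We prove that the whole trajectories agree, provided gradient flow from the initial point converges to a compact nondegenerate manifold of local minimizers. With learning rate $\eta$ and spectral gap $\gamma$, every worker stays within $\tilde O(\eta/\sqrt\gamma)$ of a centralized average-direction SAM that uses the same mini-batches and an explicit covariance. The bound depends only logarithmically on the number of workers. It lasts for the $\eta^{-2}$ to $\eta^{-3}$ steps that sharpness regularization needs to take effect. A lower bound against all centralized algorithms shows that the rate is optimal up to logarithms, and that equivalence can fail at $\gamma\asymp\eta^2$. Under label noise, we deduce that the topology selects the measure of sharpness: $\operatorname{Tr}H$ on a fixed graph, $\operatorname{Tr}H^{3/2}$ on a large ring, and $\operatorname{Tr}H^2$ on a large expander.

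## 1 Introduction

In D-SGD, each worker takes stochastic gradient steps and averages its model with those of its neighbors (Lian et al., 2017). The workers never quite agree. Zhu et al. (2023, Theorem 1) identified their disagreement with the Gaussian perturbation of average-direction SAM (Foret et al., 2021; Wen et al., 2023). If $a(t)$ and $\Xi(t)$ are the mean and empirical covariance of the local models $w_1(t),\dots,w_m(t)$, their theorem reads

$$\mathbb E_t[a(t+1)]=a(t)-\eta\,\mathbb E_{\varepsilon\sim\mathcal N(0,\Xi(t))}\nabla L(a(t)+\varepsilon)+O\Big(\frac\eta m\sum_j|w_j(t)-a(t)|^3\Big).$$

Two obstacles separate this identity from an equivalence of algorithms.

- It concerns one step. Iterating it with Gronwall's inequality costs a factor $e^{C\eta t}$, whereas selection among minimizers takes at least order $\eta^{-2}$ steps.
- The matrix $\Xi(t)$ is produced by D-SGD itself, so the right side does not define a centralized algorithm.

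The **gap** is that the identity does not determine which minimizer D-SGD selects. Our **goal** is to determine this, and to find how weak communication can become before a centralized description fails. The answer is:

> *Up to logarithms, D-SGD follows an explicit average-direction SAM to accuracy $\eta/\sqrt\gamma$, and no centralized algorithm can do better in general.*

Our contributions are as follows.

- **Pathwise equivalence (Theorem 1).** We bound the distance between every worker and SAM along the entire trajectory. The number of workers and the gossip matrix may vary with $\eta$.
- **Optimality (Theorem 2).** We prove a matching lower bound, even for tracking only the averaged model.
- **The role of topology (Corollary 3).** Under label noise, we compute the implicit regularizer from the spectrum of the gossip matrix.

## 2 Related work

**Decentralization and flatness.** Cao et al. (2024) compare centralized and decentralized methods through their excess risk near a local minimum. Zhu et al. (2025) use a third-order effect of disagreement in a convergence bound. Versini et al. (2026) expand the stationary bias and variance of D-SGD in the step size. Closest to us, Wang and Johansson (2026) compute the stationary variance of each disagreement mode and identify the scale $\eta^2/\gamma$ in flat directions. They work in a model with a frozen Hessian and no Taylor residual. Our covariance is a truncated matrix version of their formula, and we prove that it governs the nonlinear algorithm while the Hessian changes. Spectral averages similar to our $\kappa$ appear in the convergence analyses of Vogels et al. (2022) and Takezawa et al. (2026).

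**Motion along a manifold of minimizers.** Following Blanc et al. (2020) and Damian et al. (2021), Li et al. (2022) derived the limit of SGD over $\eta^{-2}$ steps by the method of Katzenberger (1991). For fixed $m$ and gossip matrix $I-\eta K$ with $K$ fixed, D-SGD is SGD on a penalized loss (Yuan et al., 2016). Their theory therefore already gives a limit in that case, without a rate.

For Local SGD with a fixed number of workers, Gu et al. (2023) obtain an SDE with weak error $\tilde O(\eta^{1/4})$ when the synchronization period is of order $1/\eta$. Gu et al. (2024) obtain weak error $O(\alpha^2)$ for period $(\alpha/\eta)^2$, when $\alpha$ exceeds every positive power of $\eta$. We borrow the geometric setting and the gradient-flow projection from these papers. Our bound is pathwise, allows growing networks, and covers all mixing times up to $\eta^{-2}$, apart from logarithms.

## 3 Preliminaries

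**Basic notations.** Let $\ell(w;\zeta)$ be the loss of $w\in\mathbb R^d$ on a mini-batch $\zeta$. Set $L=\mathbb E_\zeta\ell$, $H=\nabla^2L$, $\xi(w;\zeta)=\nabla\ell(w;\zeta)-\nabla L(w)$ and $\Sigma=\mathbb E_\zeta\,\xi\xi^\top$. For a matrix $M$, write $\partial^2F[M]=\sum_{i,l}M_{il}\partial_i\partial_lF$ and $\nabla^3L[M]=\partial^2(\nabla L)[M]$.

**Assumptions.**

- **(A1)** The batches $\zeta_j(t)$ are i.i.d. and $L$ is $C^\infty$. The gradient $\nabla\ell(\cdot;\zeta)$ is unbiased. Uniformly in $\zeta$, it is locally Lipschitz and has polynomial growth.
- **(A2)** Gradient flow from $w_0$ converges to a point of a compact connected smooth manifold $\Gamma$, without boundary, consisting of local minimizers. For $z\in\Gamma$, $\ker H(z)=T_z\Gamma$.
- **(A3)** The gossip matrix $P\in\mathbb R^{m\times m}$, $m\ge2$, is symmetric and doubly stochastic, with $P_{jj}\ge p>0$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$.

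Fix a lower bound $\mu\in(0,1]$ for the nonzero eigenvalues of $H$ on $\Gamma$. For $\eta\in(0,1)$, define

$$g_k=1-\lambda_k,\quad \gamma=g_2,\quad s_k=\frac{\eta}{\eta+g_k},\quad \kappa=\frac1m\sum_{k=1}^ms_k,\quad \Lambda=\log\frac m\eta,\quad N=\Big\lceil\frac{\log(1/\eta)}{\mu\eta}\Big\rceil .$$

Note that $\max(1/m,\eta/3)\le\kappa\le1$.

**Decentralized SGD.** All workers start at $w_0$ and follow

$$w_j(t+1)=\sum_lP_{jl}w_l(t)-\eta\nabla\ell(w_j(t);\zeta_j(t)).\tag{1}$$

**Average-direction SAM.** Let $H_+$ be the positive part of $H$, let $A_k(x)=\lambda_kI-\eta H_+(x)$, and set

$$\Xi_\star(x)=\frac{\eta^2}m\sum_{k=2}^m\sum_{i=0}^{N-1}A_k(x)^i\,\Sigma(x)\,A_k(x)^i .$$

The centralized iterate starts at $x(0)=w_0$ and uses the same batches:

$$x(t+1)=x(t)-\frac\eta m\sum_{j=1}^m\mathbb E_{\varepsilon\sim\mathcal N(0,\Xi_\star(x(t)))}\nabla\ell(x(t)+\varepsilon;\zeta_j(t)).\tag{2}$$

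Replacing $\Xi_\star$ by zero gives centralized SGD (C-SGD).

## 4 Theoretical results

We state the equivalence and outline its proof, then turn to its optimality and its consequences for regularization.

### 4.1 Pathwise equivalence of D-SGD and average-direction SAM

**Theorem 1 (D-SGD follows SAM).** *Assume (A1)–(A3), fix $T>0$, and let $n=\lfloor T/(\eta^2\kappa)\rfloor$. There are $c,C>0$, depending only on the loss and batch distribution, $\Gamma$, $\mu$, $w_0$, $p$ and $T$, such that whenever $\eta\Lambda^5\le c$,*

$$\mathbb E\Big[1\wedge\max_{t\le n}\ \max_{j\le m}|w_j(t)-x(t)|^2\Big]\le C\,\frac{\eta^2\Lambda^4}{\gamma}.$$

Appendices B.1–B.4 contain the proof.

**The horizon.** The order of $n$ ranges from $\eta^{-2}$ to $\eta^{-3}$. Corollary 3 shows that this is the time scale on which sharpness regularization moves the model by a constant distance.

**The covariance.** The matrix $\Xi_\star$ is the covariance that the linearized disagreement accumulates in $N$ steps. The cutoff has a negligible effect in curved directions. In flat directions it keeps the perturbation small enough for a second-order expansion, even when $\gamma\ll\eta$.

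**Comparison with the one-step theorem.** The identity of Zhu et al. (2023) holds for $C^4$ losses and does not need (A2). We use (A2) to control long trajectories, but need neither convexity nor a globally Lipschitz gradient. Summing their residual would not give Theorem 1 even if errors were never amplified. With disagreement $\eta/\sqrt\gamma$, its sum over $\eta^{-2}$ steps is $\eta^2\gamma^{-3/2}$, which is not small once $\gamma\le\eta^{4/3}$.

### 4.2 Proof sketch and idea

**(1) Confine the workers.** Let $\Phi(w)$ be the limit of gradient flow from $w$. The function $L+\frac12|\Phi-y|^2$ decreases along this flow and is strongly convex near $y\in\Gamma$. Both gossip and gradient steps therefore control it.

**(2) Filter the network.** We smooth the local models with the resolvent $S=\eta(\eta I+I-P)^{-1}$, apply $\Phi$ to each smoothed model, and then average. Every drift term now has the size of an energy $\omega$ whose sum over the horizon is bounded in $L^2$. Every error term is smaller by a factor $\eta\Lambda^2/\sqrt\gamma$.

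**(3) Remove the random covariance.** A small quadratic corrector replaces the disagreement in the drift by its stationary value. This is the perturbed test function method (Kushner, 1984). The use of a resolvent is in the spirit of Kipnis and Varadhan (1986).

**(4) Compare the paths.** The projections of both algorithms satisfy the same recursion, whose Lipschitz constant is $O(\eta^2\kappa)$ per step. Their difference normal to $\Gamma$ contracts.

### 4.3 Optimality of the rate

Call a process *centralized* if it is a function of the unordered collections $\{\zeta_1(t),\dots,\zeta_m(t)\}$, $t\ge0$, and of independent randomness. It may know the loss, $P$ and $\eta$, but not which worker drew which batch. The iteration (2) is centralized for every choice of covariance function.

**Theorem 2 (Lower bound).** *There are a problem in $\mathbb R^2$ satisfying (A1)–(A2) and a constant $c>0$ with the following property. Let $m=2$, $T=1$, $\eta\le\frac12$, $\gamma\in(0,1]$ and $P_{12}=\gamma/2$. Every centralized process $x$ satisfies*

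$$\mathbb E\Big[1\wedge\max_{t\le n}|a(t)-x(t)|^2\Big]\ge c\min\Big(1,\frac{\eta^2}\gamma\Big).$$

The proof is in Appendix B.5. Thus Theorem 1 is optimal up to $\Lambda^4$, and no general centralized description exists when $\gamma=O(\eta^2)$.

### 4.4 Sharpness regularization: the role of topology

Suppose $\Sigma=\varsigma^2H$ on $\Gamma$. This holds for an interpolating model trained with the squared loss and fresh bounded label noise. Define

$$\psi(h)=\frac1m+\frac1m\sum_{k=2}^m\frac{2\eta h}{1-(\lambda_k-\eta h)^2},\qquad \Psi(h)=\int_0^h\psi,\qquad \mathcal R(z)=\operatorname{Tr}\Psi(H(z)).$$

**Corollary 3 (Implicit regularizer).** *In the setting of Theorem 1 with $\Sigma=\varsigma^2H$ on $\Gamma$, let $Z$ solve $\dot Z=-\frac{\varsigma^2\eta^2}4\nabla_\Gamma\mathcal R(Z)$ on $\Gamma$, with $Z(0)=\Phi(w_0)$. Then*

$$\mathbb E\Big[1\wedge\max_{N\le t\le n}\max_j|w_j(t)-Z(t)|^2\Big]\le C\Big(\eta+\frac{\eta^2}\gamma\Big)\Lambda^4 .$$

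*In each regime below, the left side still tends to zero as $\eta\to0$ if $\mathcal R$ is replaced by the listed function.*

| Network | Regularizer | Order of $n$ |
|---|---|---|
| Fixed $m$ and $P$ | $\frac1m\operatorname{Tr}H$ | $\eta^{-2}$ |
| $P=(1-\eta^\beta)I+\eta^\beta P_0$, with $P_0$ fixed and $1<\beta<2$ | $\operatorname{Tr}H$ | $\eta^{-2}$ |
| Ring with weights $\frac13$, $m=\lceil\eta^{-\beta}\rceil$, $\frac12<\beta<1$ | $\sqrt{\eta/3}\,\operatorname{Tr}H^{3/2}$ | $\eta^{-5/2}$ |
| $\gamma$ bounded below, $m=\lceil\eta^{-\beta}\rceil$, $\beta>1$ | $\frac\eta m\sum_{k\ge2}(1-\lambda_k^2)^{-1}\operatorname{Tr}H^2$ | $\eta^{-3}$ |

The proof is in Appendix B.6. The second row is the gossip analogue of the $m$-fold drift found for Local SGD by Gu et al. (2024).

## 5 Discussion

**Question 1: Does decentralization always add regularization at leading order?** No. The term $1/m$ in $\psi$ is the entire drift of C-SGD (Li et al., 2022). On a fixed graph, the remaining terms are $O(\eta)$.

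**Question 2: Does the effect survive a large total batch?** Yes. In the last two rows, $1/m$ is negligible and the order of the regularizer does not depend on $m$. This gives a trajectory-level form of the large-batch advantage proposed by Zhu et al. (2023).

**Future work.** We do not treat heterogeneous data, directed graphs or noncompact $\Gamma$. We have not optimized the logarithms or tracked the dependence on $d$.

## 6 Conclusion

The one-step identity between D-SGD and average-direction SAM extends to whole trajectories, with an explicit covariance and a nearly optimal error. It holds long enough to identify the minimizers that decentralization favors, and these depend on the spectrum of the network.

## A Background

### A.1 Conventions

Set $r=\eta\Lambda^2/\sqrt\gamma$ and $\kappa'=\kappa-1/m\le\eta/\gamma$. The upper bounds are trivial when $r$ exceeds a fixed constant, so we assume that $r$ and $\eta\Lambda^5$ are both small. The notation $o(1)$ refers to both tending to zero. In that limit $\Lambda\to\infty$ and $\eta\Lambda\le r$. Constants have the dependence stated in Theorem 1.

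Let $\mathcal F_t$ be generated by the batches before time $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. A superscript $+$ denotes the next time step, and $\Delta u=u^+-u$.

For $u=(u_1,\dots,u_m)$, write $\bar u=\frac1m\sum_ju_j$, $\langle u,u'\rangle=\frac1m\sum_ju_j\cdot u_j'$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_\infty=\max_j|u_j|$. Matrices of size $m$ act on the worker index, and maps on $\mathbb R^d$ act on each worker. With $v_j=\nabla L(w_j)$ and $\xi_j=\xi(w_j;\zeta_j(t))$, (1) becomes $w^+=Pw-\eta(v+\xi)$. The pooled noise at a point $y$ is $\nu_t(y)=\frac1m\sum_j\xi(y;\zeta_j(t))$.

By Azuma's inequality, a sum of martingale differences bounded by constants $c_s$ has norm at most $C(\Lambda\sum c_s^2)^{1/2}$, except with probability $(\eta/m)^{10}$. Each argument below uses this $O(m\eta^{-6})$ times, so it fails with probability at most $\eta^2$.

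### A.2 The gradient-flow projection

Normalize $L=0$ on $\Gamma$, and let $\Pi(z)$ be the orthogonal projection onto $T_z\Gamma$. We use the following known fact (Falconer, 1983; see Li et al., 2022, and Gu et al., 2023). *Under (A1)–(A2), the basin of attraction of $\Gamma$ under gradient flow is an open neighborhood of $\Gamma$. The limit map $\Phi$ is smooth on it, and $\partial\Phi=\Pi$ on $\Gamma$.*

Differentiate the identities $\partial\Phi\,\nabla L=0$ and $\Phi\circ\Phi=\Phi$. For symmetric $M$, with $z=\Phi(w)$ and with $H,\Pi$ evaluated at $z$, this gives

$$\partial^2\Phi(z)[HM+MH]=-\Pi\nabla^3L(z)[M],\tag{3}$$

$$\partial\Phi(w)=\Pi\,\partial\Phi(w),\qquad \partial^2\Phi(w)[M]=\Pi\,\partial^2\Phi(w)[M]+\partial^2\Phi(z)[\partial\Phi(w)M\partial\Phi(w)^\top].\tag{4}$$

Writing $M^\circ=M-\Pi M\Pi$, we deduce

$$\Pi\,\partial^2\Phi(z)[M]=\partial^2\Phi(z)[M^\circ],\qquad \Pi\nabla^3L(z)[M]=\Pi\nabla^3L(z)[M^\circ].\tag{5}$$

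Taylor expansion near $\Gamma$ gives $L\asymp|\nabla L|^2\asymp\operatorname{dist}(\cdot,\Gamma)^2$ and $|\nabla L|^2\ge\mu L$. Hence the position $\phi_t$ of gradient flow from $w_0$ at time $\eta t$ satisfies $\operatorname{dist}(\phi_t,\Gamma)\le Ce^{-\mu\eta t/2}$.

Fix a small $r_0>0$ with two properties. First, the closed $3r_0$-neighborhood $\mathcal W$ of the union of $\Gamma$ and this orbit lies in the basin. Second, whenever $y,y'$ are within $2r_0$ of one point of $\Gamma$,

$$(y-y')\cdot(\nabla L(y)-\nabla L(y'))\ge\tfrac34\mu|y-y'|^2-|\Phi(y)-\Phi(y')|^2.\tag{6}$$

The second property follows by linearization, since $H+\Pi\succeq\mu I$ on $\Gamma$.

On the compact set $\mathcal W$, the maps $L$, $\Phi$, their derivatives, $\xi$ and $\Sigma$ are bounded and Lipschitz. There are no critical points in $\mathcal W\setminus\Gamma$, so

$$|w-\Phi(w)|\le C|\nabla L(w)|\qquad(w\in\mathcal W).\tag{7}$$

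### A.3 The reduced recursion

Since $\lambda_k\ge-1+2p$, for $0\le h\le C$ we have

$$|\lambda_k-\eta h|\le1-\tfrac p2(g_k+\eta h),\qquad\text{and}\qquad|\lambda_k-\eta h|\le1-\eta\mu\ \text{ if }h\ge\mu.\tag{8}$$

For $z\in\Gamma$ and $k\ge2$, define operators on symmetric matrices by

$$\mathcal L_kM=M-A_kMA_k,\qquad \mathcal J_kM=\tfrac{1+s_k}2(HM+MH)-s_kM .$$

In an eigenbasis of $H$, these operators and $M\mapsto M^\circ$ act entrywise, so they commute.

By (8), the self-adjoint operator $M\mapsto(g_k+\eta)^{-1}\mathcal L_kM+\Pi M\Pi$ has eigenvalues at least $p\mu/2$. Its derivatives in $z$ are bounded uniformly in $k$ and $\eta$. Inverting it shows that

$$M\mapsto\eta\mathcal L_k^{-1}M^\circ\quad\text{has $C^2(\Gamma)$ norm }O(s_k).\tag{9}$$

On $\Gamma$, set $\Xi_k=\eta^2\mathcal L_k^{-1}\Sigma^\circ$ and $b=-\frac\eta{2m}\sum_{k\ge2}\Pi\nabla^3L[\Xi_k]$. The *reduced increment* at $y\in\mathcal W$ is

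$$\mathcal I_t(y)=-\eta\,\partial\Phi(y)\nu_t(y)+\frac{\eta^2}{2m}\partial^2\Phi(y)[\Sigma(y)]+b(\Phi(y)).$$

By (9), its mean has size and Lipschitz constant $O(\eta^2\kappa)$. The variance of $\mathcal I_t(y)-\mathcal I_t(y')$ is at most $C\eta^2|y-y'|^2/m$. Since $n\eta^2\kappa\le T$ and $1/m\le\kappa$, the Cauchy–Schwarz and Doob inequalities give

$$\mathbb E\max_{t\le\tau}\Big|\sum_{s<t}\big(\mathcal I_s(y_s)-\mathcal I_s(y'_s)\big)\Big|^2\le C\eta^2\kappa\,\mathbb E\sum_{s<\tau}|y_s-y_s'|^2\tag{10}$$

for all stopping times $\tau\le n$ and adapted processes $y_s,y_s'$ that lie in $\mathcal W$ before $\tau$.

## B Proof

### B.1 The consensus distance

Let $\alpha=\min(\gamma,\eta)$ and $\rho=\Lambda^{5/4}\eta/\sqrt\alpha=o(1)$.

**Lemma B.1.** *With probability at least $1-\eta^2$, the following hold for all $t\le n$ and all $j$:*

- *$|w_j(t)-a(t)|\le r$;*
- *$|w_j(t)-\phi_t|\le\rho$ if $t\le N$;*
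- *$\operatorname{dist}(w_j(t),\Gamma)\le C\rho$ if $t\ge N$.*

*Proof.* Each martingale below is stopped when a bound under consideration first fails.

**(1) The approach to $\Gamma$.** Put $u_j=w_j-\phi_t$ and $\rho_1=\sqrt\eta\Lambda^{5/4}\le\rho$. While $\|u\|_\infty\le\rho_1$,

$$u_j^+=\sum_{l\ne j}P_{jl}u_l+P_{jj}\Big(I-\frac{\eta H_j}{P_{jj}}\Big)u_j-\eta\xi_j+O(\eta^2).$$

Here $H_j$ is the mean Hessian on $[\phi_t,w_j]$, so $-C(e^{-\mu\eta t/2}+\rho_1)I\preceq H_j\preceq CI$. Jensen's inequality gives

$$|u_j^+|^2\le(1+\beta_t)(P|u|^2)_j+C\eta^2+M_j,\qquad\beta_t=C\eta(e^{-\mu\eta t/2}+\rho_1),$$

where $\mathbb E_tM_j=0$ and $|M_j|\le C\eta\rho_1$. We have $\sum_{t<N}\beta_t\le C+C\rho_1\Lambda\le C$. Iterating and applying Azuma's inequality yields

$$\|u(t)\|_\infty^2\le C\big(\eta^2N+\eta\rho_1\sqrt{N\Lambda}\big)=o(\rho_1^2)\qquad(t\le N).$$

So the bound persists. At time $N$, all workers are within $o(\rho)$ of one point of $\Gamma$.

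**(2) Confinement near $\Gamma$.** For $y\in\mathbb R^d$, let $U_y=L+\frac12|\Phi-y|^2$. Then $\nabla U_y\cdot\nabla L=|\nabla L|^2$, and for $z\in\Gamma$,

$$\nabla^2U_y(z)=H+\Pi+O(|y-z|).\tag{11}$$

Suppose $y$ and all workers are within $O(\rho)$ of one point of $\Gamma$. On that ball, $U_y$ is strongly convex and has gradient $O(\rho)$. Put

$$\mathrm{var}_j=\sum_lP_{jl}|w_l-(Pw)_j|^2\ge p\,|w_j-(Pw)_j|^2 .$$

Expand $U_y$ at $(Pw)_j$. Strong convexity gives $U_y((Pw)_j)\le(PU_y(w))_j-2c\,\mathrm{var}_j$. Replacing $\eta\nabla U_y((Pw)_j)\cdot v_j$ by $\eta|v_j|^2$ costs at most $C\eta\sqrt{\mathrm{var}_j}\le c\,\mathrm{var}_j+C\eta^2$. Therefore

$$U_y(w_j^+)\le(PU_y(w))_j-c\,\mathrm{var}_j-\eta|v_j|^2+C\eta^2+M_j,\tag{12}$$

with $\mathbb E_tM_j=0$ and $|M_j|\le C\eta\rho$.

Let $\tau=\lceil2\Lambda/(p\alpha)\rceil$. By (8), $|(P^\tau)_{jl}-1/m|\le\eta/m$. When (12) is iterated for at most $2\tau$ steps, its last two terms contribute at most $C(\eta^2\tau+\eta\rho\sqrt{\tau\Lambda})=o(\rho^2)$.

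Suppose that at time $t$ some $\mathcal F_t$-measurable $y$ satisfies $\max_jU_y(w_j)\le\rho^2$. This holds at $t=N$. We show that it holds again at $t+2\tau$.

First, iterate (12) with this $y$. It gives $\max_jU_y(w_j)\le2\rho^2$ throughout $[t,t+2\tau]$. The workers therefore stay within $O(\rho)$ of one point of $\Gamma$, and (12) remains available.

Second, consider

$$\mathcal U=\min_y\overline{U_y(w)}=\overline{L(w)}+\tfrac12\big\|\Phi(w)-\overline{\Phi(w)}\big\|^2\le C\big(\|v\|^2+\|w-a\|^2\big).$$

We have $\overline{\mathrm{var}}=\langle w,(I-P^2)w\rangle\ge p\gamma\|w-a\|^2$. Averaging (12) with the current minimizing $y$ gives $\mathcal U^+\le(1-c\alpha)\mathcal U+C\eta^2+\bar M$. Hence $\mathcal U(t+\tau)\le e^{-c\Lambda}\rho^2+o(\rho^2)=o(\rho^2)$.

Third, iterate (12) from time $t+\tau$ with $y'=\overline{\Phi(w(t+\tau))}$. Since $(P^\tau)_{jl}\le2/m$,

$$U_{y'}(w_j(t+2\tau))\le2\,\mathcal U(t+\tau)+o(\rho^2)\le\rho^2 .$$

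Induction over blocks proves the third claim and shows that $\|w-a\|_\infty\le C\rho$ at all times.

**(3) Fast mixing.** If $\gamma\le\eta\Lambda^{5/4}$, then $\rho\le\Lambda^{15/8}\eta/\sqrt\gamma=o(r)$, and we are done. Otherwise $\tau'=\lceil2\Lambda/(p\gamma)\rceil$ satisfies $\eta\tau'=o(1)$. For $\delta=w-a$,

$$\delta^+=P\delta-\eta(v-\bar v)-\eta(\xi-\bar\xi),\qquad\delta(0)=0,\qquad\|v-\bar v\|_\infty\le C\|\delta\|_\infty .$$

Iterating over the last $\min(t,\tau')$ steps gives

$$\|\delta(t)\|_\infty\le(\eta+C\eta\tau')\max_{s<t}\|\delta(s)\|_\infty+C\eta\sqrt{\tau'\Lambda}.$$

Thus $\|\delta\|_\infty\le C\eta\Lambda/\sqrt\gamma\le r$. ∎

Let $\sigma$ be the first time at which a bound in Lemma B.1 fails, or $|a-x|>r_0$, or $t=n$. Both algorithms lie in $\mathcal W$ up to and including time $\sigma$. All one-step estimates in B.2–B.4 are made on $\{t<\sigma\}$. Call a process $\mathcal E$ *negligible* if $\mathbb E\max_{t\le\sigma}|\mathcal E(t)|^2\le Cr^2$.

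**Lemma B.2.** *Let $\omega_t\ge0$ and $V_t$ be adapted, with $0\le V_t\le C$ for $t\le\sigma$, and let $R_t$ be $\mathcal F_{t+1}$-measurable. Suppose that for $t<\sigma$,*

$$\mathbb E_t\Delta V\le-c\,\omega_t+C\eta^2\kappa,\qquad|\mathbb E_tR_t|\le Cr\omega_t,\qquad\mathbb E_t|R_t|^2\le Cr^2\omega_t .$$

*Then $\mathbb E\sum_{t<\sigma}\omega_t\le C$, and $\sum_{s<t}R_s$ is negligible.*

*Proof.* Telescoping gives $\mathbb E_t\sum_{t\le s<\sigma}\omega_s\le C$ for every $t$. Hence

$$\mathbb E\Big(\sum_{t<\sigma}\omega_t\Big)^2\le2\,\mathbb E\sum_{t<\sigma}\omega_t\,\mathbb E_t\sum_{t\le s<\sigma}\omega_s\le C.$$

This controls the sum of the conditional means of $R_t$. Doob's inequality controls the martingale part. ∎

### B.2 The slow motion of D-SGD

The matrix

$$S=\eta(\eta I+I-P)^{-1}=\eta\sum_{i\ge0}(1+\eta)^{-i-1}P^i$$

is symmetric and doubly stochastic. Its eigenvalues are $s_k$, and $(I-P)S=\eta(I-S)$. Put

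$$D=(I-S)^{1/2},\qquad\tilde w=Sw,\qquad q=Dw,\qquad z=\Phi(a).$$

In this subsection, $H$, $\Pi$, $\Sigma$ and the objects of A.3 are evaluated at $z$ unless another argument is shown.

Let $o_k$ be orthonormal eigenvectors of $P$. Write $\hat u_k=\sum_jo_k(j)u_j$ and $Q_k=\hat q_k\hat q_k^\top$. Then $\hat q_1=0$ and $\|q\|^2=\frac1m\sum_k|\hat q_k|^2\le r^2$. Define

$$\omega=\eta\|v\|^2+\eta\|q\|^2+\eta^2\kappa,\qquad\omega'=\eta\|q\|^2+\eta^2\kappa',\qquad\theta=\max_j|w_j-z| .$$

By (7), $\theta\le C(r+\|v\|)$. Also $\omega'\le\min(\omega,2\eta r^2)$, so $\|v\|\omega'\le\sqrt{\omega/\eta}\,\sqrt{2\eta r^2\omega}=\sqrt2\,r\omega$. It follows that

$$\theta\omega'+\eta\theta\|q\|\|v\|\le Cr\omega.\tag{13}$$

This inequality lets us freeze coefficients at $z$, even while the workers are far from $\Gamma$.

We have $\|Du\|^2=\frac1{2m}\sum_{j,l}S_{jl}|u_j-u_l|^2$. For smooth $f$, the map $y\mapsto f(y)-\partial f(z)y$ is $O(\theta)$-Lipschitz on the convex hull of the workers. Therefore

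$$\|Df(u)-\partial f(z)Du\|\le C\theta\|q\|\qquad\text{for }u\in\{w,\tilde w\}.\tag{14}$$

Independence across workers gives $\mathbb E_t\|S\xi\|^2\le\frac Cm\operatorname{Tr}S^2\le C\kappa$. Consequently,

$$\Delta\tilde w=-\eta(D^2w+Sv+S\xi),\qquad\|\Delta\tilde w\|_\infty\le C\eta,\qquad\mathbb E_t\|\Delta\tilde w\|^2\le C\omega.\tag{15}$$

**Lemma B.3.** *Let $F$ be a coordinate of $\Phi$, or let $F=U_y$ with $y$ bounded and $\mathcal F_t$-measurable. Then*

$$\mathbb E_t\Delta\overline{F(\tilde w)}=-\eta\langle\nabla F(w),v\rangle+\frac{\eta^2}{2m}\partial^2F(a)[\Sigma(a)]+\frac1m\sum_{k\ge2}\partial^2F(z)\Big[\eta\mathcal J_kQ_k+\frac{\eta^2s_k^2}2\Sigma\Big]+O(r\omega).$$

*Moreover, $\mathbb E_t\big|\Delta\overline{\Phi(\tilde w)}+\eta\,\partial\Phi(a)\nu_t(a)\big|^2\le Cr^2\omega$.*

*Proof.* Expand $F$ at each $\tilde w_j$. By (15), the cubic remainder has mean $O(\eta\omega)$. The quadratic term has mean

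$$\frac{\eta^2}{2m}\sum_{j,l}S_{jl}^2\,\partial^2F(\tilde w_j)[\Sigma(w_l)]+O(\eta\omega)=\frac{\eta^2}{2m}\sum_{k\ge1}s_k^2\,\partial^2F(a)[\Sigma(a)]+O(r\omega).$$

In the terms with $k\ge2$, replacing $a$ by $z$ costs $O(\theta\omega')$.

For the linear term, let $B=\nabla^2F(z)$. By (14),

$$\langle\nabla F(\tilde w),D^2w\rangle=\langle BSq,q\rangle+O(\theta\|q\|^2).$$

Next, $\frac1m\sum_{j,l}S_{jl}|w_l-\tilde w_j|^2=\langle w,(I-S^2)w\rangle\le2\|q\|^2$. Cauchy–Schwarz, followed by (14) with $f=\nabla L$, gives

$$\begin{aligned}\langle\nabla F(w),v\rangle-\langle\nabla F(\tilde w),Sv\rangle&=\frac1m\sum_{j,l}S_{jl}\big(\nabla F(w_l)-\nabla F(\tilde w_j)\big)\cdot v_l\\&=\langle B(I-S^2)w,v\rangle+O(\theta\|q\|\|v\|)\\&=\langle B(I+S)q,Hq\rangle+O(\theta\|q\|\|v\|+\theta\|q\|^2).\end{aligned}$$

Writing these expressions in the basis $o_k$ and using (13) proves the first claim.

For a coordinate of $\Phi$, we have $\langle\nabla F(w),v\rangle=0$. The two linear terms above then contribute $O(\eta r(\|q\|+\|v\|))$ to the increment. The nonlinear terms are $O(\eta\|\Delta\tilde w\|)$. Finally,

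$$\langle\nabla F(\tilde w),S\xi\rangle=\nabla F(a)\cdot\bar\xi+O(r\|S\xi\|),\qquad\mathbb E_t|\bar\xi-\nu_t(a)|^2\le Cr^2/m .$$

Each error in the increment thus has second moment $O(r^2\omega)$. ∎

**Lemma B.4.** *For $\mathcal F_t$-measurable linear maps $K_k$ of norm $O(s_k)$,*

$$\frac1m\sum_{k\ge2}K_k[\mathbb E_t\Delta Q_k]=\frac1m\sum_{k\ge2}K_k\big[-\mathcal L_kQ_k+\eta^2(1-s_k)\Sigma\big]+O(r\omega).$$

*Moreover, $\frac1m\sum_ks_k|\Delta Q_k|\le Cr\|\Delta\tilde w\|$.*

*Proof.* By (14), $Dv=Hq+u$ with $\|u\|\le C\theta\|q\|$. Thus

$$\hat q_k^+=A_k\hat q_k-\eta\hat u_k-\eta\sqrt{1-s_k}\,\hat\xi_k,\qquad\mathbb E_t\hat\xi_k\hat\xi_k^\top=\sum_jo_k(j)^2\Sigma(w_j)=\Sigma+O(\theta).$$

The error in the first claim is therefore $O(\theta\omega')$, and (13) applies. The second sum is at most $\|S\Delta q\|(\|q\|+\|q^+\|)$. Here $S\Delta q=D\Delta\tilde w$ and $\|q^+\|\le r+C\eta$. ∎

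**Lemma B.5.** *There is an adapted $V$ with $0\le V\le C$ and $\mathbb E_t\Delta V\le-c\,\omega+C\eta^2\kappa$.*

*Proof.* Let $V_1=\min_y\overline{U_y(\tilde w)}$. The minimum is attained at $y=\overline{\Phi(\tilde w)}=z+O(r)$. Keeping this $y$ for one step bounds $V_1^+$ from above. Lemma B.3 and (11) give

$$\mathbb E_t\Delta V_1\le-\eta\|v\|^2+2\eta\|Hq\|^2-\mu\eta\langle q,Sq\rangle+C\eta^2\kappa+Cr\omega .$$

Let $V_2=\langle q,Sq\rangle$ and $Y=\langle q,(I-S)q\rangle+\langle q,SHq\rangle$. Apply Lemma B.4 with $K_k=s_k\operatorname{Tr}$. By (8) and the identity $s_kg_k=\eta(1-s_k)$,

$$\mathbb E_t\Delta V_2\le-\tfrac p2\eta Y+C\eta^2\kappa+Cr\omega .$$

Since $0\preceq H\preceq CI$, we have $\|Hq\|^2\le CY$ and $\|q\|^2\le Y+\langle q,Sq\rangle$. Take $V=V_1+C_1V_2$ with $C_1$ large, and absorb the term $Cr\omega$ using the smallness of $r$. ∎

**Proposition B.6.** *The process $\Phi(a(t))-\Phi(w_0)-\sum_{s<t}\mathcal I_s(a(s))$ is negligible.*

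*Proof.* Let $y=\overline{\Phi(\tilde w)}$. On $\Gamma$, define $K_k[M]=\eta\,\partial^2\Phi[\mathcal J_k\mathcal L_k^{-1}M^\circ]$. By (9), $K_k$ has $C^2$ norm $O(s_k)$. Set

$$\chi=\frac1m\sum_{k\ge2}K_k(\Phi(y))[Q_k],\qquad X=\Phi(y)+\chi .$$

Then $X(0)=\Phi(w_0)$, and $X=\Phi(a)+O(r)$ up to time $\sigma$. By Lemmas B.2 and B.5, it suffices to prove that $R=\Delta X-\mathcal I_t(a)$ has conditional mean $O(r\omega)$ and second moment $O(r^2\omega)$.

**(1) The projection.** Lemma B.3 and (15) give $|\Delta y|\le C\eta$, $|\mathbb E_t\Delta y|+\mathbb E_t|\Delta y|^2\le C\omega$, and

$$\mathbb E_t\Delta y\Delta y^\top=\frac{\eta^2}m\partial\Phi(a)\Sigma(a)\partial\Phi(a)^\top+O(r\omega).$$

Expand $\Phi$ at $y=z+O(r)$, and use Lemma B.3, (4) and (5):

$$\mathbb E_t\Delta\Phi(y)=\frac{\eta^2}{2m}\partial^2\Phi(a)[\Sigma(a)]+\frac1m\sum_{k\ge2}\partial^2\Phi(z)\Big[\eta\mathcal J_kQ_k^\circ+\frac{s_k^2}2\mathcal L_k\Xi_k\Big]+O(r\omega).\tag{16}$$

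The same expansion, with the second claim of Lemma B.3, gives $\mathbb E_t|\Delta\Phi(y)+\eta\,\partial\Phi(a)\nu_t(a)|^2\le Cr^2\omega$.

**(2) The corrector.** Write

$$\Delta\chi=\frac1m\sum_{k\ge2}\big(K_k[\Delta Q_k]+(\Delta K_k)[Q_k]+(\Delta K_k)[\Delta Q_k]\big).$$

We have $|\Delta K_k|\le Cs_k\|\Delta\tilde w\|$ and, by Taylor expansion, $|\mathbb E_t\Delta K_k|\le Cs_k\omega$. The second term therefore has mean $O(r^2\omega)$. By Lemma B.4 and (15), the third has mean $O(r\omega)$. The same bounds give $|\Delta\chi|\le Cr\|\Delta\tilde w\|$, so $\mathbb E_t|\Delta\chi|^2\le Cr^2\omega$.

Apply Lemma B.4 to the first term. Then replace $K_k(\Phi(y))$ by $K_k(z)$, which costs $O(r\omega)$ because $s_k\mathcal L_k=O(\eta)$. The result is

$$\mathbb E_t\Delta\chi=\frac1m\sum_{k\ge2}\partial^2\Phi(z)\big[-\eta\mathcal J_kQ_k^\circ+\eta(1-s_k)\mathcal J_k\Xi_k\big]+O(r\omega).\tag{17}$$

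**(3) Cancellation.** The matrices $Q_k$ cancel between (16) and (17). Using $\eta(1-s_k)=s_kg_k$, direct expansion gives

$$\frac{s_k^2}2\mathcal L_kM+\eta(1-s_k)\mathcal J_kM=\frac\eta2(HM+MH)-\frac{s_k^2}2(g_kI+\eta H)M(g_kI+\eta H).$$

For $M=\Xi_k$, the last term is $O(\eta^3s_k)$, whose average over $k$ is $O(r\omega)$. By (3), the first term contributes exactly $b(z)$. Hence $|\mathbb E_tR|\le Cr\omega$. The second-moment bound follows from steps (1) and (2), since $|\mathbb E_t\mathcal I_t(a)|^2\le C\eta^4\kappa^2\le Cr^2\omega$. ∎

### B.3 The slow motion of SAM

**Proposition B.7.** *The process $\Phi(x(t))-\Phi(w_0)-\sum_{s<t}\mathcal I_s(x(s))$ is negligible.*

*Proof.* We have $\sum_{i<N}(1-pg_k/2)^i\le C\Lambda/(g_k+\eta)$. The map $H\mapsto H_+$ is Lipschitz, and $i\eta\le C\Lambda$ for $i<N$. Thus (8) gives, on $\mathcal W$,

$$|\Xi_\star|\le C\Lambda\eta\kappa',\qquad\operatorname{Lip}(\Xi_\star)\le C\Lambda^2\eta\kappa'.\tag{18}$$

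In particular, $|\Xi_\star|^{1/2}\le Cr$ and $|\Xi_\star|^{3/2}\le Cr\eta\kappa$.

Expand the Gaussian expectation in (2), using polynomial growth to control the tails. This gives

$$\Delta x=-\eta\big(\nabla L(x)+B+\nu_t(x)+\nu'\big),\qquad B=\tfrac12\nabla^3L(x)[\Xi_\star(x)]+O(r\eta\kappa).\tag{19}$$

Here $B$ is $\mathcal F_t$-measurable, with $|B|^2\le C\kappa\min(\eta,r^2)$. The term $\nu'$ is an average of $m$ conditionally independent centered vectors of size $O(r)$.

Put $\omega^x=\eta|\nabla L(x)|^2+\eta^2\kappa$. From (19),

$$\mathbb E_t\Delta L(x)\le-\tfrac12\omega^x+C\eta^2\kappa,\qquad\mathbb E_t\Delta x\Delta x^\top=\frac{\eta^2}m\Sigma(x)+O(r\omega^x).$$

Since $\partial\Phi\,\nabla L=0$ and $|\Delta x|\le C\eta$, Taylor expansion gives

$$\mathbb E_t\Delta\Phi(x)=\frac{\eta^2}{2m}\partial^2\Phi(x)[\Sigma(x)]-\frac\eta2\partial\Phi(x)\nabla^3L(x)[\Xi_\star(x)]+O(r\omega^x)$$

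and $\mathbb E_t|\Delta\Phi(x)-\mathcal I_t(x)|^2\le Cr^2\omega^x$.

In the term containing $\Xi_\star$, replace $x$ by $\Phi(x)$. By (7) and (18), the cost is at most

$$C\Lambda^2\eta^2\kappa'|\nabla L(x)|\le C\Lambda^2\sqrt{\eta\kappa'}\,\omega^x\le Cr\omega^x .$$

On $\Gamma$, sum the geometric series. By (8) and $(1-\eta\mu)^N\le\eta$,

$$\Xi_\star^\circ=\frac1m\sum_{k\ge2}\big(\Xi_k-A_k^N\Xi_kA_k^N\big)=\frac1m\sum_{k\ge2}\Xi_k+O(\eta^2\kappa).$$

By (5), the term containing $\Xi_\star$ is therefore $b(\Phi(x))+O(r\omega^x)$. Apply Lemma B.2 with $V=L(x)$ and $\omega^x$. ∎

### B.4 Proof of Theorem 1

Put $e_t=a(t)-x(t)$, $e_t^*=\max_{s\le t}|e_s|$ and $f_t=|\Phi(a(t))-\Phi(x(t))|$. By (1) and (19),

$$\Delta e=-\eta\big(\nabla L(a)-\nabla L(x)\big)-\eta\big(\nu_t(a)-\nu_t(x)\big)+O(\eta r).$$

**(1) The projections control the distance.** Choose $t_1=\lceil C/\eta\rceil$ so that $\operatorname{dist}(a(t),\Gamma)\le r_0$ for $t_1\le t<\sigma$. Gronwall's inequality gives $e^*_{t_1\wedge\sigma}\le Cr$. For $t_1\le t<\sigma$, (6) yields

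$$|e_{t+1}|^2\le(1-\eta\mu)|e_t|^2+C\eta(f_t^2+r^2)+(e_t^*)^2M_t,$$

where $\mathbb E_tM_t=0$ and $|M_t|\le C\eta$. Set $M_t=0$ for $t\ge\sigma$.

With probability at least $1-\eta^2$, Azuma's inequality gives

$$\Big|\sum_{s=u}^{t-1}(1-\eta\mu)^{t-1-s}M_s\Big|\le C\sqrt{\eta\Lambda}\qquad\text{for all }t_1\le u<t\le n .$$

Because $e_s^*$ is nondecreasing, summation by parts bounds the same sum with weights $(e_s^*)^2$ by $C\sqrt{\eta\Lambda}\,(e_t^*)^2$. Iterating the recursion and absorbing this term, we obtain

$$(e_t^*)^2\le C\Big(r^2+\max_{s\le t}f_s^2\Big)\qquad(t\le\sigma).\tag{20}$$

**(2) The projections stay close.** Let $\sigma'$ be the minimum of $\sigma$ and the first time (20) fails. Let $G(t)=\mathbb E\max_{s\le t\wedge\sigma'}f_s^2$. Propositions B.6 and B.7, together with (10), give

$$G(t)\le Cr^2+C\eta^2\kappa\sum_{s<t}\big(r^2+G(s)\big).$$

Since $n\eta^2\kappa\le T$, Gronwall's inequality yields $G(n)\le Cr^2$.

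Let $\mathcal A$ be the event on which (20) and the conclusions of Lemma B.1 hold. Its complement has probability at most $2\eta^2\le2r^2$. On $\mathcal A$ we have $\sigma'=\sigma$, so $\mathbb E[\mathbf 1_{\mathcal A}(e_\sigma^*)^2]\le Cr^2$. On $\mathcal A$, the inequality $\sigma<n$ forces $e_\sigma^*>r_0$. Hence

$$\mathbb P(\sigma<n)\le Cr^2.\tag{21}$$

On $\mathcal A\cap\{\sigma=n\}$, we have $\max_{t,j}|w_j(t)-x(t)|\le r+e_\sigma^*$. The theorem follows. ∎

### B.5 Proof of Theorem 2

Let $\Gamma\subset\mathbb R^2$ be a smooth simple closed curve containing $[0,R]\times\{0\}$, where $R$ is an absolute constant chosen below. Let $L$ be smooth, with bounded gradient, and equal to $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ near $\Gamma$. Take $w_0=(1,0)$ and $\ell(w;\zeta)=L(w)+\frac\zeta2(w^{(1)})^2$, where $\zeta$ is a uniform sign.

Until a worker leaves the segment, $w_j=(u_j,0)$, where

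$$u_j^+=(Pu)_j-\eta\zeta_ju_j,\qquad u_j(0)=1.$$

We first study this linear recursion, without stopping, up to time $n_0=\lfloor\eta^{-2}\rfloor\le n$. All constants are absolute. Put $\varrho^2=\min(1,\eta^2/\gamma)$.

We have $\mathbb Eu_j=1$ and $\max_j\mathbb Eu_j(t)^4\le(1+7\eta^2)^t\le C$. The half-difference $\delta=(u_1-u_2)/2$ satisfies

$$\delta^+=(1-\gamma)\delta-\tfrac\eta2(\zeta_1u_1-\zeta_2u_2).$$

Orthogonality of martingale differences and Burkholder's inequality give, respectively,

$$\mathbb E\delta(t)^2\ge\frac{\eta^2}2\sum_{s<t}(1-\gamma)^{2s}\ge c\varrho^2\quad(t\ge n_0/2),\qquad\mathbb E\delta(t)^4\le C\varrho^4\quad(t\le n_0).$$

Let $\zeta_\pm=(\zeta_1\pm\zeta_2)/2$ and $f(t)=\bar u(t)-\prod_{s<t}(1-\eta\zeta_+(s))$. Then $f(0)=0$ and

$$f^+=(1-\eta\zeta_+)f-\eta\zeta_-\delta .$$

Since $\zeta_+\zeta_-=0$, we get $\mathbb Ef(n_0)^2\ge\frac{\eta^2}2\sum_{t<n_0}\mathbb E\delta(t)^2\ge c\varrho^2$. Burkholder's inequality gives $\|f(t)\|_{L^4}^2\le C\eta^2\sum_{s<t}(\|f(s)\|_{L^4}^2+\varrho^2)$. By Gronwall's inequality, $\mathbb Ef(n_0)^4\le C\varrho^4$.

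A centralized process is measurable with respect to the $\sigma$-field $\mathcal G$ generated by all the $\zeta_+(t)$ and the independent randomness. Given $\mathcal G$, the variables $\zeta_-(t)$ are independent and centered. Hence $\mathbb E[f(n_0)\mid\mathcal G]=0$.

Let $\bar u'$ be a conditionally independent copy of $\bar u(n_0)$ given $\mathcal G$. The difference $\bar u(n_0)-\bar u'$ has second moment at least $c\varrho^2$ and fourth moment at most $C\varrho^4$. By the Paley–Zygmund inequality, there are $c_1,c_2\in(0,1)$ such that

$$\mathbb P\big(|\bar u(n_0)-\bar u'|\ge2c_1\varrho\big)\ge4c_2 .$$

The triangle inequality and symmetry then give $\mathbb P(|\bar u(n_0)-x^{(1)}(n_0)|\ge c_1\varrho)\ge2c_2$.

Finally, $u_j\ge0$ because $P_{jj}\ge\frac12\ge\eta$. Thus $\bar u$ is a nonnegative martingale of mean one, and the probability that some $u_j$ ever exceeds $R$ is at most $2/R$. Choose $R=2/c_2$. Then $|a(n_0)-x(n_0)|\ge c_1\varrho$ with probability at least $c_2$. ∎

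### B.6 Proof of Corollary 3

On $\Gamma$, we have $\Pi\Sigma\Pi=0$, so $\Pi\nu_t=0$ almost surely. Also $\Xi_k=\eta^2\varsigma^2H(I-A_k^2)^{-1}$, and (3) with $M=I$ gives $\partial^2\Phi[H]=-\frac12\Pi\nabla^3L[I]$. Therefore, for $z\in\Gamma$,

$$\mathcal I_t(z)=-\frac{\varsigma^2\eta^2}4\Pi\nabla^3L(z)[\psi(H(z))]=-\frac{\varsigma^2\eta^2}4\nabla_\Gamma\mathcal R(z).$$

This vector field has size and Lipschitz constant $O(\eta^2\kappa)$, so $\Delta Z=\mathcal I_t(Z)+O(\eta^4\kappa^2)$.

By (7), $|a-Z|^2\le2|\Phi(a)-Z|^2+C(\|v\|^2+r^2)$. By Lemmas B.2 and B.5, $\eta^2\kappa\,\mathbb E\sum_{t<\sigma}\|v\|^2\le C\eta$. Proposition B.6, (10) and Gronwall's inequality now give

$$\mathbb E\max_{t\le\sigma}|\Phi(a(t))-Z(t)|^2\le C(r^2+\eta).$$

On the event of Lemma B.1, $|w_j-\Phi(a)|\le C(\rho+r)$ for $t\ge N$. Together with (21), this proves the stated bound.

For the table, (5) shows that only the values of $\psi$ on $[\mu,C]$ affect the vector field. Changing these values by $o(\kappa)$ changes $Z$ by $o(1)$ on $[0,n]$, by Gronwall's inequality. Partial fractions give, uniformly on $[\mu,C]$,

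$$\psi(h)=\frac1m\sum_{k=1}^m\frac{\eta h}{g_k+\eta h}+O(\eta).$$

This is $1/m+o(1)$ in the first row and $1+o(1)$ in the second. In both cases $\kappa\asymp1$.

For the ring, the sum is a Riemann sum of a function of total variation at most $2$. Hence

$$\psi(h)=\frac1{2\pi}\int_0^{2\pi}\frac{\eta h\,d\vartheta}{\frac23(1-\cos\vartheta)+\eta h}+O\Big(\frac1m+\eta\Big)=\frac{\sqrt{3\eta h}}2+o(\sqrt\eta).$$

The same calculation with $h=1$ gives $\kappa\asymp\sqrt\eta$.

In the last row, $\kappa\asymp\eta$, and the definition of $\psi$ gives

$$\psi(h)=\frac{2\eta h}m\sum_{k\ge2}\frac1{1-\lambda_k^2}+O\Big(\frac1m+\eta^2\Big).$$

Integrating these four leading terms in $h$ gives the listed regularizers. In every row, $(\eta+\eta^2/\gamma)\Lambda^4\to0$. ∎
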